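\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Lyapunov decay for FISTA from one convexity inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Brice\~no-Arias: along FISTA with
constant inertia, an autonomous Lyapunov function contracts at each step
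by the factor $1-\sqrt{(\mu+\rho)/(L+\rho)}$. Here $\mu$ and $\rho$ are
the strong convexity moduli of the smooth and non-smooth terms, and $L$
is the Lipschitz constant of the gradient. After an affine change of
variable, the function minimized by the forward-backward step is bounded
by one application of the definition of convexity, and the Lyapunov
inequality can be read off from this bound. The quadratic identities on
which earlier proofs depend are not needed.
\end{abstract}

\section{Introduction}
This note concerns the linear convergence of an inertial method for the
problem
\begin{equation}
\label{e:base}
\min_{x\in\HH}F(x):=f(x)+h(x)
\end{equation}
on a real Hilbert space $\HH$. The term $f$ is $\mu$-strongly convex with
an $L$-Lipschitz gradient, and the term $h$ is $\rho$-strongly convex and
possibly non-smooth.

Nesterov \cite{Nest83} accelerated gradient descent by an extrapolation
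step. Beck and Teboulle \cite{BT} carried the idea over to
\eqref{e:base}, obtaining the iteration
\begin{equation}
\label{e:fista}\tag{FISTA}
(\forall k\in\NN)\quad
\begin{cases}
x_{k+1}=\prox_{h/L}\big(y_k-\frac1L\nabla f(y_k)\big)\\
y_{k+1}=x_{k+1}+\alpha_k(x_{k+1}-x_k).
\end{cases}
\end{equation}
For $\mu>0$, a suitable constant $\alpha_k$ gives the linear rate
$1-\sqrt{\mu/L}$; see \cite[Section~2.2]{Nest04} and
\cite[Theorem~10.42]{Beck}. Chambolle and Pock
\cite[Theorem~4.10]{CP} used both moduli and reached the rate
$r=1-\sqrt{(\mu+\rho)/(L+\rho)}$. Brice\~no-Arias
\cite[Theorem~3.1]{BA} proved that, for constant inertia and arbitrary
starting points, the quantity
\[
F(x_k)-F(x^*)+\frac{\mu+\rho}{2}\|z_k-x^*\|^2
\]
contracts by the factor $r$ at every iteration. Here $x^*$ solves
\eqref{e:base} and $z_k$ is a fixed affine combination of $x_k$ and
$y_k$.

The proofs of such inequalities that we know are of two kinds. The first
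kind adds inequalities written at $x_k$ and at $x^*$, and then regroups
the resulting scalar products and squares. This is the method of
\cite{BA}, of \cite[Chapter~2]{LLF} and \cite[Lemma~3.10]{LW} for
$\rho=0$, and of \cite[Theorem~4.14]{AST} and \cite[Theorem~8]{Liu} for
$h=0$. The second kind tests a descent rule at a single convex
combination of $x_k$ and $x^*$; see \cite[Appendix~B]{CP},
\cite[Theorem~10.42]{Beck}, and \cite[Section~4]{CC}. Specialized to
constant parameters, it is the shortest earlier route to
\cite[Theorem~3.1]{BA} that we know. It uses strong convexity once in the
descent rule and once more for $F$. This creates a term in
$\|x_k-x^*\|^2$, which must then be cancelled by completing a square.

The proof below needs neither the regrouping nor the cancellation. We
split the function minimized by the forward-backward step into a convex
function $\ell$ and a single square, which carries all the curvature
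$L+\rho$. At the usual test point, this sum equals the value of the convex
function
\[
(x,z)\mapsto\ell(x)+\frac{\mu+\rho}{2}\|z-x^*\|^2
\qquad\text{at}\qquad r\,(x_k,z_k)+(1-r)\,(x^*,y_k).
\]
The theorem then follows from the definition of convexity.

Each ingredient has precedents. Tseng \cite{Tseng} applies convexity to
the linearized objective when $\mu=\rho=0$. Our change of variable is the
one behind the description of acceleration as gradient descent in moving
coordinates, which is reported for smooth convex functions in
\cite[Section~4.5]{Gas}. Moving the modulus $\rho$ into the quadratic term
is done in \cite{FV} and studied in \cite[Section~4]{BA}. The point
$rz_k+(1-r)y_k$ comes from estimate sequences \cite{Nest04}. Convexity of
the squared norm at such a point is used in \cite{LLF}, after the
regrouping described above, and in \cite{GL,LLX}, for methods whose
proximal step acts on $z_k$. Our contribution is to combine these devices
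for \eqref{e:fista} so that no quadratic identity is left to verify.

Section~\ref{sec:notation} fixes the notation and recalls the textbook
facts that we use. Section~\ref{sec:main} contains the proof and compares
it with the shortest earlier one. Section~\ref{sec:transfer} shows that
the function $\ell$ also explains the invariance property found in
\cite{BA}.

\section{Notation}
\label{sec:notation}
We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for the scalar product and
the norm of $\HH$, and $\Gamma_0(\HH)$ for the set of proper lower
semicontinuous convex functions from $\HH$ to $\RX$. For $\sigma\ge0$, a
function $\varphi$ is $\sigma$-strongly convex when
$\varphi-\frac\sigma2\|\cdot-a\|^2$ is convex. The choice of $a\in\HH$ is
irrelevant, since changing it adds an affine function.

For $\varphi\in\Gamma_0(\HH)$, the point $\prox_\varphi y$ is the unique
minimizer of $\varphi+\frac12\|\cdot-y\|^2$. Thus, for
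$h\in\Gamma_0(\HH)$, $L>0$, and $y,v\in\HH$,
\begin{equation}
\label{e:prox}
\prox_{h/L}\Big(y-\frac vL\Big)
=\argmin_{x\in\HH}\Big(h(x)+\scal{v}{x-y}+\frac L2\|x-y\|^2\Big).
\end{equation}

We use two standard inequalities. First, if $f\colon\HH\to\RR$ is
$\mu$-strongly convex with an $L$-Lipschitz gradient, then, for all
$x,y\in\HH$,
\begin{equation}
\label{e:taylor}
\frac\mu2\|x-y\|^2\le f(x)-f(y)-\scal{\nabla f(y)}{x-y}
\le\frac L2\|x-y\|^2.
\end{equation}
The lower bound says that the convex function
$f-\frac\mu2\|\cdot-y\|^2$ lies above its tangent at $y$. The upper bound
is the descent lemma, obtained by integrating $\nabla f-\nabla f(y)$ from
$y$ to $x$.

Second, if $p$ minimizes a proper $\sigma$-strongly convex function
$\varphi$, then
\begin{equation}
\label{e:growth}
(\forall w\in\HH)\quad\varphi(p)+\frac\sigma2\|w-p\|^2\le\varphi(w).
\end{equation}
Indeed, $\psi=\varphi-\frac\sigma2\|\cdot-p\|^2$ is convex, so that, for
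$t\in\left]0,1\right[$,
\[
0\le\frac{\varphi(p+t(w-p))-\varphi(p)}{t}
\le\psi(w)-\varphi(p)+\frac{\sigma t}{2}\|w-p\|^2,
\]
and we let $t\downarrow0$.

\section{Main results}
\label{sec:main}
We work under the hypotheses of \cite[Problem~3.1]{BA}.

\begin{problem}
\label{prob:1}
Suppose that $0\le\mu<L$, $\rho\ge0$, and $\mu+\rho>0$. Given a
differentiable $\mu$-strongly convex function $f\colon\HH\to\RR$ with an
$L$-Lipschitz gradient and a $\rho$-strongly convex function
$h\in\Gamma_0(\HH)$, find the unique minimizer $x^*$ of $F=f+h$.
\end{problem}

Set
\begin{equation}
\label{e:param}
m=\mu+\rho,\quad M=L+\rho,\quad
\theta=\sqrt{m/M}\in\left]0,1\right[,\quad
r=1-\theta,\quad\alpha=\frac{1-\theta}{1+\theta}.
\end{equation}
In what follows, $(x_k)_{k\in\NN}$ and $(y_k)_{k\in\NN}$ are the iterates
of \eqref{e:fista} with $\alpha_k\equiv\alpha$, started from arbitrary
$x_0,y_0\in\HH$. The auxiliary sequence and the Lyapunov function of
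\cite{BA} are
\begin{equation}
\label{e:defz}
z_k=x_k+\frac{1+\theta}{\theta}(y_k-x_k)
\quad\text{and}\quad
\Phi(x,z)=F(x)-F(x^*)+\frac m2\|z-x^*\|^2.
\end{equation}
The inertial step enters the proof only through two linear relations.

\begin{proposition}
\label{p:1}
For every $k\in\NN$,
\begin{equation}
\label{e:affine}
x_{k+1}=rx_k+\theta z_{k+1}
\quad\text{and}\quad
y_k=rx_k+\theta(rz_k+\theta y_k).
\end{equation}
\end{proposition}
\begin{proof}
Since $(1+\theta)\alpha=r$, we have
$\theta z_{k+1}=\theta x_{k+1}+r(x_{k+1}-x_k)=x_{k+1}-rx_k$. For the
second relation, multiply $(1+\theta)y_k=x_k+\theta z_k$ by
$r=1-\theta$.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.1]{BA}}]
\label{t:1}
In the setting of Problem~\ref{prob:1}, with the notation
\eqref{e:param}--\eqref{e:defz},
\begin{equation}
\label{e:goal}
(\forall k\in\NN)\quad
\Phi(x_{k+1},z_{k+1})\le
\bigg(1-\sqrt{\frac{\mu+\rho}{L+\rho}}\bigg)\Phi(x_k,z_k).
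\end{equation}
\end{theorem}
\begin{proof}
Let $k\in\NN$. The function
\begin{equation}
\label{e:model}
\ell\colon x\mapsto
f(y_k)+\scal{\nabla f(y_k)}{x-y_k}+h(x)-\frac\rho2\|x-y_k\|^2
\end{equation}
is convex, and \eqref{e:taylor} gives
\begin{equation}
\label{e:sandwich}
\ell+\frac m2\|\cdot-y_k\|^2\;\le\;F\;\le\;
\ell+\frac M2\|\cdot-y_k\|^2=:Q.
\end{equation}
By \eqref{e:prox}, $x_{k+1}$ minimizes $Q$. Define
$P(w)=Q(rx_k+\theta w)$. The second relation in \eqref{e:affine} and
$M\theta^2=m$ yield
\[
P(w)=\ell(rx_k+\theta w)+\frac m2\|rz_k+\theta y_k-w\|^2,
\]
so $P$ is $m$-strongly convex. By the first relation, $P$ is minimized at
$z_{k+1}$, where its value is $Q(x_{k+1})\ge F(x_{k+1})$. We now apply, in
this order, \eqref{e:growth} to $P$, the convexity of $\ell$ and of
$\|\cdot-x^*\|^2$, and the lower bound in \eqref{e:sandwich}:
\begin{align}
F(x_{k+1})&+\frac m2\|z_{k+1}-x^*\|^2\nonumber\\
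&\le\ell(rx_k+\theta x^*)+\frac m2\|rz_k+\theta y_k-x^*\|^2
\label{e:c1}\\
&\le r\Big(\ell(x_k)+\frac m2\|z_k-x^*\|^2\Big)
+\theta\Big(\ell(x^*)+\frac m2\|y_k-x^*\|^2\Big)
\label{e:c2}\\
&\le r\Big(F(x_k)+\frac m2\|z_k-x^*\|^2\Big)+\theta F(x^*).
\label{e:c3}
\end{align}
Subtracting $F(x^*)=(r+\theta)F(x^*)$ gives \eqref{e:goal}.
\end{proof}

\begin{remark}
\label{r:1}
\leavevmode
\begin{enumerate}
\item The proof needs no case distinction for $\mu=0$ or $\rho=0$. Its
inequalities hold in $\RX$, so $h(x_0)=+\infty$ is allowed as well.

\item The proof in \cite{BA} ends with a slightly sharper inequality than
\eqref{e:goal}, which the same three lines also give. In \eqref{e:c2} we
gave away at least $\frac m2r\theta\|z_k-y_k\|^2$, and in \eqref{e:c3} at
least $\frac m2r\|y_k-x_k\|^2$. Since $z_k-y_k=(z_k-x_k)/(1+\theta)$ and
$y_k-x_k=\theta(z_k-y_k)$, keeping these two terms yields
\[
\Phi(x_{k+1},z_{k+1})+r\kappa\|z_k-x_k\|^2\le r\,\Phi(x_k,z_k),
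\quad\text{where}\quad\kappa=\frac{m\theta}{2(1+\theta)}.
\]
This $\kappa$ is the constant obtained in \cite{BA}.

\item For comparison, here is the argument of \cite{Beck,CC,CP} with the
parameters \eqref{e:param}. The facts \eqref{e:prox}--\eqref{e:growth}
are first combined into the descent rule
\[
F(x_{k+1})+\frac M2\|u-x_{k+1}\|^2\le F(u)+\frac{M-m}{2}\|u-y_k\|^2.
\]
One takes $u=rx_k+\theta x^*$ and rewrites the two distances by linear
relations like \eqref{e:affine}. Two further steps are then required. The
first is a second use of strong convexity,
\begin{equation}
\label{e:old1}
F(u)\le rF(x_k)+\theta F(x^*)-\frac{mr\theta}{2}\|x_k-x^*\|^2.
\end{equation}
The second is the identity
\begin{multline}
\label{e:old2}
\frac{M-m}{2}\|u-y_k\|^2-\frac{mr\theta}{2}\|x_k-x^*\|^2\\
=\frac{mr}{2}\|z_k-x^*\|^2-r\kappa\|z_k-x_k\|^2,
\end{multline}
which has to be found by completing a square and checked by expansion. In
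the proof of Theorem~\ref{t:1}, the plain convexity inequality
\eqref{e:c2} replaces both \eqref{e:old1} and \eqref{e:old2}. The
quantities $\|x_k-x^*\|^2$, $\|z_k-x_k\|^2$, and $\kappa$ never arise.
\end{enumerate}
\end{remark}

The estimates on values and iterates in \cite[Corollary~3.1]{BA} follow
as they do there.

\begin{corollary}
\label{c:1}
In the setting of Theorem~\ref{t:1}, for every $k\in\NN$,
\[
\max\Big\{F(x_k)-F(x^*),\ \frac m2\|z_k-x^*\|^2,\
\frac m2\|x_k-x^*\|^2\Big\}\le r^k\,\Phi(x_0,z_0).
\]
\end{corollary}
\begin{proof}
The first two quantities are nonnegative and add up to $\Phi(x_k,z_k)$,
which is at most $r^k\Phi(x_0,z_0)$ by \eqref{e:goal}. The third is at
most the first, by \eqref{e:growth} applied to $F$.
\end{proof}

\section{Transfers of strong convexity}
\label{sec:transfer}
It is shown in \cite[Corollary~4.2]{BA} that moving a quadratic between
$f$ and $h$ does not alter the algorithm. This can be seen directly from
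\eqref{e:model}.

\begin{proposition}
\label{p:2}
Let $\delta\in[-\mu,\rho]$, and replace $(f,h,\mu,\rho,L)$ by
\[
\Big(f+\frac\delta2\|\cdot\|^2,\ h-\frac\delta2\|\cdot\|^2,\
\mu+\delta,\ \rho-\delta,\ L+\delta\Big)
\]
in \eqref{e:fista}, \eqref{e:param}, and \eqref{e:defz}, keeping $x_0$
and $y_0$. Then $\Phi$, $r$, and $(x_k,y_k,z_k)_{k\in\NN}$ are unchanged.
\end{proposition}
\begin{proof}
The replacement preserves $F$, $m$, and $M$, hence also $\theta$, $r$,
$\alpha$, and $\Phi$. For a given $y_k$, it adds to $\ell(x)$ the quantity
\[
\frac\delta2\Big(\|y_k\|^2+2\scal{y_k}{x-y_k}-\|x\|^2+\|x-y_k\|^2\Big)=0.
\]
It therefore preserves $Q$ and its unique minimizer $x_{k+1}$, and we
conclude by induction on $k$.
\end{proof}

\end{document}
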